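# Bandits with Anytime Knapsacks at Zero Cost Gap: The Exact Price of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Elumar, Tekin and Yağan gave a horizon-free algorithm with logarithmic regret for bandits with anytime knapsacks (BwAK), assuming that no arm has mean cost equal to the per-round budget $c$. We determine how far this assumption can be weakened, and the optimal regret beyond that point. Call an instance *critical* if the value of the linear relaxation has a kink at $c$, with slopes $\lambda_+>\lambda_-$, and the least cost variance $\sigma^2$ of an arm at the kink is positive. On a critical instance, every horizon-free policy has $\limsup_T R_T/\sqrt T\ge\gamma$, even if it knows the distributions, where
$$\mathbb E|\gamma+\sigma\lambda_-Z|=\mathbb E|\sigma\lambda_+Z|,\qquad Z\sim N(0,1).$$
One learning algorithm, given only $c$, attains $\gamma$ on every critical instance and has $O(\log^2T)$ regret on every other instance. We also settle the comparison with the best dynamic policy. A learner that knows $T$ is within $O(\log^2T)$ of it on every instance. Without $T$, the optimal loss on a critical instance is $(\gamma-\beta)\sqrt T$ to first order, where $\beta=\sigma(\lambda_+-\lambda_-)\sqrt{2/\pi}$. This coefficient is positive whenever $\lambda_->0$.

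## 1 Introduction

In a multi-armed bandit problem, an agent repeatedly chooses among arms with unknown reward distributions. In *bandits with knapsacks* (Badanidiyuru et al., 2018), each pull also has a random cost, and the total cost is limited by a budget. Elumar et al. (2025) introduced *bandits with anytime knapsacks*, in which the cost of the first $t$ rounds may not exceed $ct$ for any $t$.

This constraint does not mention a horizon, so it is natural to ask for one policy that is good at all horizons. The SUAK algorithm of Elumar et al. is such a policy. It keeps a logarithmic reserve of unspent budget and has $O(K\log T)$ regret, provided that every arm's mean cost differs from $c$. This paper studies the same model without that condition.

### 1.1 Limitations of the State-of-the-Art

The bound for SUAK diverges as the minimum cost gap $\delta_{\min}$ tends to zero. The accompanying lower bound uses instances on which the budget never binds, so it does not explain this divergence.

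Kumar and Kleinberg (2022) show that if the only non-null arm has zero gap, then even the optimal policy loses $\Theta(\sqrt T)$ against the linear relaxation. In that example the benchmark is loose, and there is no real decision to make. It leaves open which instances force square-root regret, what the best policy on them is, and whether any loss remains against the best dynamic policy. Elumar et al. name that policy as the ideal benchmark, but set it aside as difficult to characterize.

### 1.2 On the Importance of Zero Cost Gaps

Zero gaps arise when the budget is itself chosen well. The optimal reward rate $r^*(c)$ is concave and piecewise linear, with kinks at mean costs of arms. Suppose a factory buys production capacity at unit price $p$ and maximizes $r^*(c)-pc$. For all but finitely many $p$, an interior maximizer is a kink.

The phenomenon also extends beyond exact equality. Our lower bounds persist at a positive gap $\delta$ for horizons $o(\delta^{-2})$; see Remark 1.

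### 1.3 Contributions

1. **A sharp lower bound.** On every critical instance, no horizon-free policy beats $\gamma\sqrt T$ (Theorem 4.11).

2. **A matching algorithm.** Square-Root Reserve (SRR) lets unspent budget accumulate up to about $(\gamma/\lambda_-)\sqrt t$ and spends any excess. It attains $\gamma$ on all critical instances and has $O(\log^2T)$ regret elsewhere (Theorem 4.6). It can be combined with SUAK to retain $O(\log T)$ regret when $\delta_{\min}>0$ (Corollary 4.8). Ties and multiple optimal bases are allowed.

3. **The value of knowing the horizon.** We compute the value of the best dynamic policy up to $O(\log^2T)$ on every instance. Against this benchmark, withholding the horizon can raise the optimal regret from polylogarithmic to order $\sqrt T$ (Corollary 4.12). An uncertainty of $J$ rounds in the horizon already costs order $\sqrt J$ (Corollary 4.13).

Section 2 gives the model and related work. Section 3 presents the algorithms, and Section 4 proves the upper and lower bounds. Section 5 works through an example and Section 6 concludes. Auxiliary proofs are in the Appendix.

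## 2 Problem Statement

The action set is $\mathcal A=[K]\cup\{\bot\}$. Each pull of arm $i\in[K]$ returns an independent reward–cost pair from a fixed distribution on $[0,1]^2$ with mean $(\mu_i,\rho_i)$. The null arm $\bot$ has zero reward and zero cost. In round $t$ the agent pulls $i(t)$ and observes the reward $r(t)$ and the cost $c(t)$.

Fix $0<c<1$. Define the increment $X_t=c-c(t)$ and the *slack* $L_t=\sum_{s\le t}X_s$. A policy is *feasible* if $L_t\ge0$ almost surely for every $t$. When arm $i$ is pulled, $X_t$ has mean $d_i=c-\rho_i$ and a second moment that we denote by $s_i^2$. We include the policy's internal randomness in the history $\mathcal F_{t-1}$, so that $i(t)$ is $\mathcal F_{t-1}$-measurable.

A *policy* may depend on the instance. A *learner* may not, and must be feasible on all instances. Either is *horizon-free* if it does not depend on $T$. The class $\Theta_+$ consists of the instances with $\delta_{\min}=\min_{i\in[K]}|d_i|>0$. Constants $C$ and those hidden in $O(\cdot)$ may depend on the instance, but not on the policy or on time.

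**Linear relaxation.** Let $r^*$ be the maximum of $\sum_i\pi_i\mu_i$ over distributions $\pi$ on $\mathcal A$ with $\sum_i\pi_i\rho_i\le c$. Let $REF_T$ be the supremum of the expected $T$-round reward over feasible policies. We study both regrets
$$R_T=Tr^*-\mathbb E\sum_{t\le T}r(t),\qquad \widetilde R_T=REF_T-\mathbb E\sum_{t\le T}r(t).$$

By duality, $r^*=\min_{\lambda\ge0}\max_{i\in\mathcal A}(\mu_i+\lambda d_i)$. A price $\lambda\ge0$ is optimal exactly when all reduced costs $g_i(\lambda)=r^*-\mu_i-\lambda d_i$ are nonnegative. The optimal prices therefore form an interval $[\lambda_-,\lambda_+]\subseteq[0,1/c]$, where
$$\lambda_+=\min_{i:\,d_i>0}\frac{r^*-\mu_i}{d_i},\qquad \lambda_-=\max\Big\{0,\ \max_{i:\,d_i<0}\frac{\mu_i-r^*}{|d_i|}\Big\}.\tag{1}$$
These are the left and right slopes of $r^*$ as a function of $c$.

Put $\Lambda=\lambda_+-\lambda_-$ and $\mathcal M=\{i:d_i=0,\ \mu_i=r^*\}$. If $\Lambda>0$, then $\mathcal M$ is nonempty. Indeed, some $g_i$ vanishes at the midpoint of the interval, and a nonnegative affine function with an interior zero vanishes identically.

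**Definition 2.1 (Critical instances).** Let $\sigma=\min_{i\in\mathcal M}s_i$ if $\Lambda>0$, and $\sigma=0$ if $\Lambda=0$. The instance is *critical* if $\sigma>0$. With $Z$ standard normal, define $\beta$ and $\gamma\ge0$ by
$$\beta=\sigma\Lambda\,\mathbb E|Z|,\qquad \mathbb E|\gamma+\sigma\lambda_-Z|=\sigma\lambda_+\mathbb E|Z|.\tag{2}$$

The left side of the equation for $\gamma$ equals $\mathbb E\max\{\gamma,\sigma\lambda_-|Z|\}$, which is continuous and strictly increasing in $\gamma$. Hence $\gamma$ is well defined, and $\gamma=\beta=0$ on non-critical instances. On critical instances, $\gamma=\beta$ if $\lambda_-=0$. If $\lambda_->0$, then $\gamma>\beta$, since $\max\{x,y\}<x+y$ for positive $x,y$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. On a critical instance with $\lambda_->0$, set $a=\gamma/(\sigma\lambda_-)$. Then (2) is equivalent to
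$$\lambda_-\int_0^a(a-y)\phi(y)\,dy=\Lambda\phi(0).\tag{3}$$

Table 1 summarizes the results in this notation.

**Table 1.** Optimal regret. Square-root entries are exact to first order.

| Instance | $R_T$, known $T$ | $R_T$, horizon-free | $\widetilde R_T$, known $T$ | $\widetilde R_T$, horizon-free |
|---|---|---|---|---|
| Non-critical | $O(\log^2T)$ | $O(\log^2T)$ | $O(\log^2T)$ | $O(\log^2T)$ |
| Critical, $\lambda_-=0$ | $\beta\sqrt T$ | $\beta\sqrt T$ | $O(\log^2T)$ | $O(\log^2T)$ |
| Critical, $\lambda_->0$ | $\beta\sqrt T$ | $\gamma\sqrt T$ | $O(\log^2T)$ | $(\gamma-\beta)\sqrt T$ |

### 2.1 Related Works

**Bandits with budgets:** Flajolet and Jaillet (2015) and Li et al. (2021) obtain logarithmic regret for a total budget under nondegeneracy conditions. Burnetas et al. (2017) treat an anytime constraint with known deterministic costs, where no instance is critical. The closest works are Elumar et al. (2025) and Kumar and Kleinberg (2022), whose upper bounds both exclude zero gaps. We borrow from them the skipping rule and the control of slack by a small threshold. The zero-gap example of Kumar and Kleinberg corresponds to the second row of Table 1.

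**Degenerate resource allocation:** Square-root gaps to a degenerate linear relaxation are familiar in revenue management (Bumpensanti and Wang, 2020). Ao et al. (2024) obtain $O(\log^2T)$ regret against a hindsight benchmark under an average-budget constraint, including degenerate cases. They assume a known horizon and a known discrete distribution, and they see each cost before deciding. Chen et al. (2026) prove an $\Omega(\sqrt T)$ bound for a degenerate online linear program with two replenished resources.

**Unknown horizons:** Kerimov et al. (2024) and Gupta (2024) study regret at all times in dynamic matching, and use general position to control the conflict between early and late horizons. Balseiro et al. (2022) study a fixed total budget with an uncertain horizon. Harvey et al. (2020) found the optimal anytime constant for two experts by means of a square-root boundary. Our result is of the same kind, for a different control problem.

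Our proofs use three classical ideas: two-barrier control of Brownian motion (Harrison and Taksar, 1983), the Ornstein–Uhlenbeck rescaling of a square-root boundary (Breiman, 1967), and Lindeberg's replacement method. We know of no earlier sharp constant for horizon-free regret at a degenerate budget.

## 3 Algorithms for the BwAK

Both algorithms use up to three arms. A low-cost arm $\ell$ restores slack, a high-cost arm $h$ spends it, and a middle arm $m$ is pulled otherwise. The following procedure selects them.

**Procedure Plan$(n)$.** From the first $n$ observations of each non-null arm, compute $\hat\mu_i$, $\hat d_i$, the empirical cost variances, and the value $\hat r$ of the empirical linear relaxation. Use exact values for $\bot$. Put $\varepsilon=n^{-1/6}$.

1. Let $\ell$ minimize $(\hat r-\hat\mu_i)/\hat d_i$ over $\{\bot\}\cup\{i:\hat d_i>\varepsilon\}$. Call the minimum $\hat\lambda_+$.
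2. Let $h$ maximize $(\hat\mu_i-\hat r)/|\hat d_i|$ over $\{i:\hat d_i<-\varepsilon\}$. Call the maximum $\hat\lambda_-$. If the set is empty or the maximum is at most $\varepsilon$, set $\hat\lambda_-=0$ and leave $h$ undefined.
3. Let $\hat{\mathcal M}=\{i\in[K]:|\hat d_i|\le\varepsilon,\ \hat\mu_i\ge\hat r-\varepsilon\}$. If $\hat\lambda_+-\hat\lambda_->\varepsilon$ and $\hat{\mathcal M}\ne\emptyset$, let $m\in\hat{\mathcal M}$ have the least empirical cost variance $\hat\sigma^2$. Otherwise set $m=\ell$ and $\hat\sigma=0$.
4. If $h$ is defined, set $\hat b=\hat\gamma/\hat\lambda_-$, where $\hat\gamma$ solves (2) for $(\hat\sigma,\hat\lambda_-,\hat\lambda_+)$.

**Algorithm 1 (Reserve rule with parameters $n_t$ and $u_t$).** In round $t$:

1. If $L_{t-1}<1-c$, skip by pulling $\bot$.
2. Otherwise, if some non-null arm has fewer than $n_t$ observations, explore by pulling it.
3. Otherwise, run Plan$(n_t)$. Pull $\ell$ if $L_{t-1}<n_t$, pull $h$ if $L_{t-1}>u_t$, and pull $m$ in the remaining case. Here $u_t=\infty$ if $h$ is undefined.

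Step 1 makes the algorithm feasible on every instance.

### 3.1 The Known-Horizon Baseline

*Reserve and Drain* (RAD) is Algorithm 1 with
$$n_t=n=\lceil\log^2(T+1)\rceil,\qquad u_t=3n+\tfrac12|\hat d_h|(T-t).$$
It keeps all surplus as protection against later shortages and spends it shortly before round $T$.

### 3.2 The SRR Algorithm

*Square-Root Reserve* (SRR) is Algorithm 1 with
$$n_t=\lceil\log^2(t+1)\rceil,\qquad u_t=3n_t+\hat b\sqrt t.$$
It is horizon-free. The upper threshold balances two losses. A unit of slack left at the horizon wastes $\lambda_-$. A unit spent through $h$ and later restored through $\ell$ wastes $\Lambda$.

## 4 Analysis

### 4.1 Regret Upper Bounds

The first identity is standard; see Burnetas et al. (2017) and Elumar et al. (2025).

**Lemma 4.1 (Dual-price decomposition).** *Let $G_T=\sum_{t\le T}\mathbb E\,g_{i(t)}(\lambda_-)$. Every feasible policy satisfies $R_T=G_T+\lambda_-\mathbb EL_T$, and both terms are nonnegative.*

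*Proof.* Sum $r^*-\mu_i=g_i(\lambda_-)+\lambda_-d_i$ over the pulled arms and take expectations. ∎

**Definition 4.1 (Good event).** Draw each arm's observations in advance, in pull order. Let $\mathcal E_n$ be the event that, for every arm, the averages of reward, cost and squared cost over the first $n$ observations are within $n^{-1/5}$ of their means.

Hoeffding's inequality gives $\Pr(\mathcal E_n^c)\le6K\exp(-2n^{3/5})$.

**Lemma 4.2 (Correct plans).** *There are $n_0$ and a deterministic sequence $\eta_n\to0$ such that, for $n\ge n_0$, Plan$(n)$ has the following properties on $\mathcal E_n$.*

- *(a) $d_\ell>0$ and $g_\ell(\lambda_+)=0$.*
- *(b) The arm $h$ is defined exactly when $\lambda_->0$. In that case $d_h<0$, $g_h(\lambda_-)=0$ and $|\hat d_h-d_h|\le|d_h|/2$.*
- *(c) If $\Lambda>0$, then $m\in\mathcal M$ and $s_m=\sigma$. If $\Lambda=0$, then $m=\ell$.*
- *(d) If $\lambda_->0$, then $\hat b=0$ on non-critical instances, and $|\hat b-\sigma a|\le\eta_n$ on critical ones.*

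See Appendix A.1 for the proof.

**Definition 4.2 (Round types).** Round $t$ is *bad* if $n_t<n_0$ or $\mathcal E_{n_t}$ fails. It is *regular* if it reaches Step 3 and is not bad. A regular round is an *$\ell$-round*, *$m$-round* or *$h$-round* according to the branch taken. Let $I_T$ count the irregular rounds up to $T$, and let $U_T$ be the sum of $X_t$ over the $\ell$-rounds up to $T$.

Whether round $t$ is regular, and of which type, is $\mathcal F_{t-1}$-measurable. Let $\tau$ be the last bad round, or zero if there is none. For SRR, $\Pr(\tau\ge s)$ decays faster than every power of $s$. For RAD, $\mathbb E\tau\le T\Pr(\mathcal E_n^c)=o(1)$ for large $T$.

Let $\delta_0$ be the least *nonzero* value of $|d_i|$ over $\mathcal A$. Since $X_t$ lies in an interval of length one, Hoeffding's lemma gives, for a pull of arm $i$,
$$\begin{aligned}
\mathbb Ee^{-\delta_0X_t}&\le1&&\text{if }d_i>0,\\
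\mathbb Ee^{\delta_0(X_t+3|d_i|/4)}&\le1&&\text{if }d_i<0,\\
\mathbb Ee^{-\delta_0(X_t+\delta_0/4)}&\le1&&\text{if }d_i=0.
\end{aligned}\tag{4}$$

**Lemma 4.3 (Irregular rounds and excess slack).** *Both algorithms satisfy $\mathbb EI_T=O(\log^2T)$ and*
$$R_T=\lambda_-\mathbb EL_T+\Lambda\,\mathbb EU_T+O(\log^2T).\tag{5}$$
*For SRR with $\lambda_->0$, let $\bar u_T\ge1$ be a deterministic upper bound on $u_t$ in all regular rounds up to $T$. Then there is a random variable $H_T\ge0$ with*
$$L_T\le\bar u_T+1+Kn_T+\tau+H_T,\qquad \Pr(H_T>x)\le Te^{-\delta_0x}\quad(x\ge0).\tag{6}$$

See Appendix A.2 for the proof.

Define $Q_n(x)=\mathbb E|x+\sigma\sqrt nZ|$ and $\mathcal Df(y)=\frac12\big(f''(y)-yf'(y)\big)$. A *test function* is a compactly supported $C^2$ function on $[0,\infty)$ with Lipschitz second derivative. It need not vanish at zero.

**Lemma 4.4 (One-step expansions).** *Suppose $\sigma>0$.*

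*(a) Let $n\ge1$, $x\in\mathbb R$ and $y=x/(\sigma\sqrt n)$. For any random variable $\xi$ with $|\xi|\le1$,*
$$\mathbb EQ_n(x+\xi)-Q_{n+1}(x)=(2\Phi(y)-1)\mathbb E\xi+\frac{\phi(y)}{\sigma\sqrt n}(\mathbb E\xi^2-\sigma^2)+O(1/n).$$

*(b) Fix a test function $f$ and $\alpha\ge0$. Let $t\ge1$, $x\ge0$, $|\xi|\le1$, $x+\xi\ge0$ and $y=x/(\sigma\sqrt t)$. Then*
$$\begin{aligned}
&(t+1)^\alpha f\Big(\frac{x+\xi}{\sigma\sqrt{t+1}}\Big)-t^\alpha f(y)\\
&\quad=t^{\alpha-1/2}\frac{f'(y)\xi}{\sigma}+t^{\alpha-1}\Big[(\mathcal Df+\alpha f)(y)+\frac{f''(y)(\xi^2-\sigma^2)}{2\sigma^2}\Big]+O(t^{\alpha-3/2}).
\end{aligned}$$

*Both error terms are uniform in $x$ and $\xi$.*

See Appendix A.3 for the proof.

**Lemma 4.5 (Cost of restoring slack).** *Suppose $\Lambda>0$. Let $\mathcal B$ be the event that, by round $T$, some $\ell$-round comes after an $h$-round. Both algorithms satisfy*
$$\Lambda\,\mathbb EU_T\le\beta\sqrt T+O(\log^2T)+\Lambda T\Pr(\mathcal B).$$

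See Appendix A.4 for the proof.

**Theorem 4.6 (Regret of SRR).** *On every critical instance with $\lambda_->0$, SRR satisfies*
$$\lim_{T\to\infty}R_T/\sqrt T=\gamma.$$
*On every other instance, $R_T\le\gamma\sqrt T+O(\log^2T)$. In particular, $R_T=O(\log^2T)$ on every non-critical instance.*

*Proof.* We first treat three simpler cases.

- *$\Lambda=0$.* If $\lambda_->0$, then (6) with $\bar u_T=3n_T$ gives $\mathbb EL_T=O(\log^2T)$. Whether or not $\lambda_->0$, the claim follows from (5).
- *$\Lambda>0$ and $\lambda_-=0$.* There are no $h$-rounds, and $\gamma=\beta$. Apply (5) and Lemma 4.5.
- *$\Lambda>0$, $\lambda_->0$ and $\sigma=0$.* Again $\mathbb EL_T=O(\log^2T)$. Consider the distance from the slack to $2n_t$. An $\ell$-round or $h$-round cannot cross $2n_t$, so it reduces the distance by at least $\delta_0$ in conditional mean. An $m$-round leaves the distance unchanged. Irregular rounds and changes of $n_t$ add at most $I_T+2n_T$ in total. The expected number of $\ell$-rounds is therefore $O(\log^2T)$, and (5) applies.

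Now let the instance be critical with $\lambda_->0$, and put $Y_t=L_{t-1}/(\sigma\sqrt t)$. By Lemma 4.2(d), we can take $\bar u_T=(\sigma a+o(1))\sqrt T$ in (6). This gives $\mathbb E(Y_t-a)^+\to0$.

The probabilities $\Pr(\tau+H_t>t^{1/4})$ are summable. Hence there is a deterministic sequence $\zeta_t\to0$ such that
$$Y_t\le\zeta_t\text{ in }\ell\text{-rounds},\qquad Y_t\ge a-\zeta_t\text{ in }h\text{-rounds},\qquad \sum_t\Pr(Y_t>a+\zeta_t)<\infty.\tag{7}$$
Let $p_t$ be the probability that round $t$ is not an $m$-round. Let $q_t$ be the probability that it is irregular or that $Y_t>a+\zeta_t$. Then $\sum_{t\le T}q_t=O(\log^2T)$.

In an $m$-round, $d_{i(t)}=0$ and $s_{i(t)}=\sigma$. Summing Lemma 4.4(b) therefore gives, for every test function $f$,
$$\begin{aligned}
(T+1)^\alpha\,\mathbb Ef(Y_{T+1})-f(0)={}&\frac1\sigma\sum_{t\le T}t^{\alpha-1/2}\,\mathbb E[f'(Y_t)d_{i(t)}]\\
&+\sum_{t\le T}t^{\alpha-1}\,\mathbb E(\mathcal Df+\alpha f)(Y_t)\\
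&+\sum_{t\le T}O\big(t^{\alpha-1}p_t+t^{\alpha-3/2}\big).
\end{aligned}\tag{8}$$

*Step 1: almost all rounds are $m$-rounds.* Fix a test function $f_0$ with $f_0'=1$ on $[0,a/3]$ and $f_0=0$ on $[2a/3,\infty)$. Use (8) with $f=f_0$ and $\alpha=1/2$. By (7), the first term on the right is $\mathbb EU_T/\sigma+O(\log^2T)$. Every other term is $O(\sqrt T)$.

Thus $\mathbb EU_T=O(\sqrt T)$. Each $\ell$-round has drift at least $\delta_0$, so their expected number is $O(\sqrt T)$. The same holds for $h$-rounds, because
$$0\le\mathbb EL_T\le\mathbb EU_T+\mathbb EI_T-\delta_0\,\mathbb E[\text{number of }h\text{-rounds up to }T].$$
We conclude that $\sum_{t\le T}p_t=O(\sqrt T)$.

*Step 2: the limit law of the slack.* Let $\nu$ be the law with density $\phi/\Psi$ on $[0,a]$, where $\Psi=\int_0^a\phi$. Since $\mathcal Df=(\phi f')'/(2\phi)$, the problem
$$\mathcal Df=-\alpha f\ \text{ on }[0,a],\qquad f'(0)=f'(a)=0$$
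is a regular Sturm–Liouville problem. We use the following classical facts (Coddington and Levinson, 1955, Chapter 7). Its nonconstant eigenfunctions are smooth, have $\alpha>0$, and satisfy $\int f\,d\nu=0$. The eigenfunction expansion of any $C^2$ function that satisfies the boundary conditions converges uniformly. In particular, the eigenfunctions span a dense subspace of $C[0,a]$.

Take a nonconstant eigenfunction $f$ with eigenvalue $\alpha$, and extend it to a test function. By (7) and the boundary conditions,
$$\mathbb E|f'(Y_t)d_{i(t)}|=O(\zeta_tp_t+q_t).$$
The function $\mathcal Df+\alpha f$ is bounded, Lipschitz and zero on $[0,a]$, so
$$\mathbb E|(\mathcal Df+\alpha f)(Y_t)|=O(\zeta_t+q_t).$$
On the block $2^k\le t<2^{k+1}$ we have $\sum p_t=O(2^{k/2})$ and $\sum q_t=O(k^2)$. The absolute values of the terms on the right of (8) therefore sum to $o(2^{k\alpha})$ on this block.

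Since $\alpha>0$, the whole right side is $o(T^\alpha)$. Hence $\mathbb Ef(Y_T)\to0=\int f\,d\nu$. By density and $\mathbb E(Y_T-a)^+\to0$, it follows that $Y_T$ converges in law to $\nu$ and that $\mathbb EY_T\to\int y\,d\nu$.

*Step 3: the constant.* Return to (8) with $f=f_0$ and $\alpha=1/2$. By Step 1, the last sum is $O(\log T)$. Divide by $\sqrt T$ and apply Step 2:
$$\frac{\mathbb EU_T}{\sigma\sqrt T}\longrightarrow\int f_0\,d\nu-2\int\big(\mathcal Df_0+\tfrac12f_0\big)d\nu=-\frac{[\phi f_0']_0^a}{\Psi}=\frac{\phi(0)}{\Psi}.$$
Finally, (5) and (3) give
$$\frac{R_T}{\sqrt T}\longrightarrow\frac\sigma\Psi\Big(\lambda_-\int_0^ay\phi(y)\,dy+\Lambda\phi(0)\Big)=\sigma\lambda_-a=\gamma.\qquad∎$$

**Theorem 4.7 (Regret of RAD).** *On every instance, RAD satisfies $R_T\le\beta\sqrt T+O(\log^2T)$.*

See Appendix A.5 for the proof.

**Corollary 4.8 (Keeping logarithmic regret).** *Let $\pi_0$ be any horizon-free learner, such as SUAK. There is a horizon-free learner with the following two properties. It has $O(\log T)$ regret on each instance of $\Theta_+$ on which $\pi_0$ does. It satisfies the upper bounds of Theorem 4.6 on all instances outside $\Theta_+$.*

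See Appendix A.6 for the proof.

### 4.2 Instance-Dependent Lower Bounds

Both lower bounds value slack at a price $\lambda_-+w$, which falls from $\lambda_+$ towards $\lambda_-$ as the slack grows. A policy could try to reduce its fluctuations by using arms outside $\mathcal M$, some of which have zero reduced cost at an extreme price. The next lemma shows that this gains almost nothing.

**Lemma 4.9 (Variance cannot be reduced cheaply).** *Consider a critical instance. Let $w:[0,\infty)\to[0,\Lambda]$ be nonincreasing, with $w(0)=\Lambda$, $w'(0)<0$, and $w'$ bounded and Lipschitz. There are $x_0\ge0$ and $C$ such that, for all $i\in\mathcal A$, $n\ge1$, $x\ge x_0$ and $y=x/(\sigma\sqrt n)$,*
$$g_i(\lambda_-)-w(y)d_i+\frac{|w'(y)|}{2\sigma\sqrt n}(s_i^2-\sigma^2)\ge-\frac Cn.$$

See Appendix A.7 for the proof.

**Theorem 4.10 (Lower bound at a fixed horizon).** *On a critical instance, every feasible policy satisfies, for all $0\le S<T$,*
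$$G_T-G_S\ge\beta\sqrt{T-S}-\Lambda\,\mathbb EL_S-C\log(T+1).\tag{9}$$
*In particular, $R_T\ge\beta\sqrt T+\lambda_-\mathbb EL_T-C\log(T+1)$.*

*Proof.* Put $V_n(x)=\Lambda(Q_n(x)-x)$ and $w(y)=2\Lambda(1-\Phi(y))$. This $w$ satisfies the hypotheses of Lemma 4.9. Combining that lemma with Lemma 4.4(a) gives
$$g_{i(t)}(\lambda_-)+\mathbb E[V_n(L_t+x_0)\mid\mathcal F_{t-1}]-V_{n+1}(L_{t-1}+x_0)\ge-C/n.$$
Take $n=T-t+1$ and sum over $S<t\le T$:
$$G_T-G_S\ge\mathbb EV_{T-S+1}(L_S+x_0)-\mathbb EV_1(L_T+x_0)-C\log(T+1).$$
For $x\ge0$ we have $\beta\sqrt n-\Lambda x\le V_n(x)\le\beta\sqrt n$, which proves (9). The last claim follows from $S=0$ and Lemma 4.1. ∎

**Theorem 4.11 (Sharp horizon-free lower bound).** *On a critical instance, every feasible policy satisfies, for all integers $1\le N<N'$,*
$$\max_{N\le T\le N'}\frac{R_T}{\sqrt T}\ \ge\ \gamma-\frac{C}{\log(N'/N)}.$$
*The policy may know the instance, $N$ and $N'$. In particular, every feasible horizon-free policy has $\limsup_TR_T/\sqrt T\ge\gamma$.*

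*Proof.* If $\lambda_-=0$, then $\gamma=\beta$, and Theorem 4.10 with $T=N'$ suffices. Suppose $\lambda_->0$, and define
$$w(y)=\frac{\lambda_-}{\phi(y)}\int_y^\infty(a-z)^+\phi(z)\,dz=\lambda_-\int_0^\infty(a-y-s)^+e^{-ys-s^2/2}\,ds.$$
The second form shows that $w$ is nonnegative, nonincreasing and zero on $[a,\infty)$. Equation (3) says that $w(0)=\Lambda$. Differentiating the first form gives
$$yw(y)-w'(y)=\lambda_-(a-y)^+.$$
Thus $w'(0)=-\lambda_-a<0$, and $w'$ is bounded and Lipschitz. Lemma 4.9 applies.

Let $f(y)=\int_y^\infty w$. This is a test function, and
$$f'=-w,\qquad f''=|w'|,\qquad 2\mathcal Df(y)=\lambda_-(a-y)^+\ge\lambda_-(a-y).$$
Put $Y_t=(L_{t-1}+x_0)/(\sigma\sqrt t)$ and write $i=i(t)$. Lemma 4.4(b) with $\alpha=0$, followed by Lemma 4.9, gives
$$\begin{aligned}
&g_i(\lambda_-)+\sigma\sqrt t\;\mathbb E[f(Y_{t+1})-f(Y_t)\mid\mathcal F_{t-1}]\\
&\quad=g_i(\lambda_-)-w(Y_t)d_i+\frac{|w'(Y_t)|}{2\sigma\sqrt t}(s_i^2-\sigma^2)+\frac{\sigma\,\mathcal Df(Y_t)}{\sqrt t}+O(1/t)\\
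&\quad\ge\frac{\gamma}{2\sqrt t}-\frac{\lambda_-L_{t-1}}{2t}-\frac Ct.
\end{aligned}$$
Divide by $\sqrt t$, take expectations, and sum over $N\le t\le N'$. The terms in $f$ telescope, $f$ is bounded, and $|L_t-L_{t-1}|\le1$. With $H=\sum_{t=N}^{N'}1/t$, we obtain
$$\sum_{t=N}^{N'}\Big(\frac{G_t-G_{t-1}}{\sqrt t}+\frac{\lambda_-\mathbb EL_t}{2t^{3/2}}\Big)\ge\frac{\gamma H}2-C.\tag{10}$$

Since $G_t\ge0$ and $t^{-1/2}-(t+1)^{-1/2}\le t^{-3/2}/2$, summation by parts gives
$$\sum_{t=N}^{N'}\frac{G_t-G_{t-1}}{\sqrt t}\le\frac{G_{N'}}{\sqrt{N'}}+\sum_{t=N}^{N'}\frac{G_t}{2t^{3/2}}.$$
Let $A=\max_{N\le T\le N'}R_T/\sqrt T$. By Lemma 4.1, the left side of (10) is at most $A+AH/2$. Hence
$$A\ge\gamma-\frac{2(C+\gamma)}{H+2}.$$
Since $H\ge\log(N'/N)$, the first claim follows. For the second, take $N'=N^2$ and let $N\to\infty$. ∎

Theorems 4.6 and 4.10 identify the exact replacement for the positive-gap assumption. A class of instances admits a learner with $R_T=o(T^p)$ for all $p>0$ if and only if it contains no critical instance. The next result gives the answer for the dynamic benchmark.

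**Corollary 4.12 (Regret against the best dynamic policy).** *On every instance,*
$$REF_T=Tr^*-\beta\sqrt T+O(\log^2T),\tag{11}$$
*and RAD has $\widetilde R_T=O(\log^2T)$. The minimum of $\limsup_T\widetilde R_T/\sqrt T$ over feasible horizon-free policies is $\gamma-\beta$, and SRR attains it. This value is positive exactly on the critical instances with $\lambda_->0$. On all other instances, SRR has $\widetilde R_T=O(\log^2T)$.*

*Proof.* Theorem 4.7 bounds $REF_T$ from below. The upper bound follows from Theorem 4.10 on critical instances and from Lemma 4.1 on the others. Thus every policy has $\widetilde R_T=R_T-\beta\sqrt T+O(\log^2T)$. Now apply Theorems 4.6, 4.7 and 4.11. ∎

**Corollary 4.13 (An approximately known horizon).** *Consider a critical instance with $\lambda_->0$, and let $T\ge2$ and $1\le J\le T$. Every feasible policy satisfies*
$$\max\{\widetilde R_T,\widetilde R_{T+J}\}\ge\frac{\lambda_-\beta}{2\lambda_+}\sqrt J-C\log^2T.$$
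*A learner given $T$ achieves $\widetilde R_{T+j}=O(\sqrt J+\log^2T)$ for all $0\le j\le J$.*

*Proof.* Theorem 4.10 and (11) give
$$\widetilde R_T\ge\lambda_-\mathbb EL_T-C\log^2T.$$
Applying (9) on $[0,T]$ and on $[T,T+J]$ gives
$$\widetilde R_{T+J}\ge\beta\big(\sqrt T+\sqrt J-\sqrt{T+J}\big)-\Lambda\,\mathbb EL_T-C\log^2T.$$
The quantity in parentheses is at least $\sqrt J/2$. Averaging the two inequalities with weights $\Lambda/\lambda_+$ and $\lambda_-/\lambda_+$ cancels $\mathbb EL_T$ and proves the lower bound.

For the upper bound, run RAD for $T$ rounds and then start a fresh copy of SRR. Theorems 4.6 and 4.7 and equation (11) give the claim. ∎

**Remark 1 (Small positive gaps).** Take a critical instance and lower its budget to $c-\delta$, where $0<\delta<\delta_0/2$. The new instance lies in $\Theta_+$ and has $\delta_{\min}=\delta$. Every policy feasible for it is feasible for the original instance.

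Both benchmarks fall by at most $\delta T/c+1$. For the relaxation, scale the non-null weights by $1-\delta/c$. For $REF_T$, skip $\lceil\delta T/c\rceil$ rounds and then run the original policy. The lower bounds on $R_T$ and $\widetilde R_T$ therefore carry over with this additive loss, which is $o(\sqrt T)$ for $1\ll T\ll\delta^{-2}$.

## 5 A Numerical Example

Two non-null arms suffice for the separation. Let $c=1/2$. Arm 1 has mean reward $0.55$ and a Bernoulli$(1/2)$ cost. Arm 2 has reward $1$ and cost $1$.

Then $r^*=0.55$, $\lambda_+=1.1$, $\lambda_-=0.9$ and $\sigma=1/2$. Equation (2) becomes $\mathbb E|a+Z|=\frac{11}{9}\sqrt{2/\pi}$, so $a\approx0.679$. This gives the following values.

- The best policy for a known horizon loses about $0.080\sqrt T$ against the relaxation.
- The best horizon-free policy loses about $0.306\sqrt T$. It uses arm 2 when the slack exceeds about $0.340\sqrt t$.
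- The difference, about $0.226\sqrt T$, is due entirely to the unknown horizon.

The ratio $\gamma/\beta$ is unbounded over instances. As $\Lambda\to0$ with $\sigma$ and $\lambda_->0$ fixed, (3) gives $\gamma\sim\sigma\sqrt{2\lambda_-\Lambda}$, whereas $\beta$ is linear in $\Lambda$.

## 6 Concluding Remarks

Polylogarithmic regret in BwAK extends from positive-gap instances to exactly the non-critical ones. On critical instances, the optimal horizon-free coefficient of $\sqrt T$ is the solution of (2), and learning the distributions does not increase it. When extra budget has positive value there, a square-root loss remains even against the best dynamic policy.

Our statements are asymptotic for each fixed instance, and we have not quantified the convergence in Theorem 4.6. We also leave open whether $O(\log^2T)$ can be reduced to $O(\log T)$ on non-critical instances with a zero gap. With several resources, the two thresholds should be replaced by a free boundary, and we do not know the corresponding constant.

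## Appendix

### A.1 Proof of Lemma 4.2

On $\mathcal E_n$, the empirical means and variances have error $O(n^{-1/5})$. So does $\hat r$, because both $r^*$ and $\hat r$ are given by the dual formula with $\lambda$ restricted to $[0,1/c]$.

The tolerance $\varepsilon=n^{-1/6}$ tends to zero more slowly than these errors. For large $n$, comparing such an estimate with $\pm\varepsilon$ therefore determines whether the true quantity is negative, zero or positive. This identifies $\{i:d_i>0\}$, $\{i:d_i<0\}$ and $\mathcal M$. The ratios in Steps 1 and 2 then have error $O(n^{-1/5})$, so the tests for $\lambda_->0$ and $\Lambda>0$ are also correct.

In a finite set, an empirical optimizer is a true optimizer once all errors are below half the least nonzero difference of true values. Together with (1), this proves (a)–(c).

On a non-critical instance, either Step 3 sets $\hat\sigma=0$, or it selects an arm with deterministic cost. In both cases $\hat b=0$. On a critical instance, (d) follows because $\gamma/\lambda_-$ is continuous on $\{\sigma>0,\ 0<\lambda_-<\lambda_+\}$. ∎

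### A.2 Proof of Lemma 4.3

There are at most $Kn_T$ exploration rounds and at most $\tau$ bad rounds. To count skips, follow the potential $e^{-\delta_0L_t}\in(0,1]$.

- An $\ell$-round does not increase it in conditional mean, by (4).
- Any other regular round starts with slack at least $n_t$, so it increases the potential by at most $e^{-\delta_0(n_t-1)}$.
- An exploration round or a bad round increases it by at most one.
- A skip decreases it by at least $e^{-\delta_0}(1-e^{-\delta_0c})$.

The expected number of skips is thus at most
$$C\Big(1+Kn_T+\mathbb E\tau+\sum_{t\le T}e^{-\delta_0(n_t-1)}\Big)=O(\log^2T).$$
Hence $\mathbb EI_T=O(\log^2T)$.

By Lemma 4.2, $g_{i(t)}(\lambda_-)$ is zero in $m$-rounds and $h$-rounds, and equals $\Lambda d_{i(t)}$ in $\ell$-rounds. It is bounded in all rounds. Lemma 4.1 now gives (5).

For (6), let $s\le T$ be the last round with $L_{s-1}\le\bar u_T$. Then $L_s\le\bar u_T+1$, and each later round is an exploration round, a bad round or an $h$-round. The first inequality in (6) follows with
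$$H_T=\max_{0\le j\le T}\sum_{j<t\le T}X_t\,\mathbf 1\{t\text{ is an }h\text{-round}\}.$$
By (4) and Markov's inequality, each of the $T$ nonempty sums exceeds $x$ with probability at most $e^{-\delta_0x}$. A union bound finishes the proof. ∎

### A.3 Proof of Lemma 4.4

(a) We have
$$Q_n'(x)=2\Phi(y)-1,\qquad Q_n''(x)=\frac{2\phi(y)}{\sigma\sqrt n},\qquad |Q_n'''|\le\frac1{\sigma^2n}.$$
Also $Q_{n+1}(x)=\mathbb EQ_n(x+\sigma Z)$. Expand $Q_n(x+\xi)$ and $Q_n(x+\sigma Z)$ to second order, take expectations, and subtract.

(b) Let $y'=(x+\xi)/(\sigma\sqrt{t+1})$, so that $y'\ge y/\sqrt2-1/\sigma$. If $y$ exceeds a constant depending on the support of $f$, all terms involving $f$ vanish. For bounded $y$,
$$y'-y=\frac{\xi}{\sigma\sqrt t}-\frac y{2t}+O(t^{-3/2}).$$
Since $f''$ is Lipschitz,
$$f(y')=f(y)+f'(y)\Big(\frac\xi{\sigma\sqrt t}-\frac y{2t}\Big)+\frac{f''(y)\xi^2}{2\sigma^2t}+O(t^{-3/2}).$$
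Multiply by $(t+1)^\alpha=t^\alpha\big(1+\alpha/t+O(t^{-2})\big)$. ∎

### A.4 Proof of Lemma 4.5

Let $W_t$ be the sum of $X_s$ over the $m$-rounds up to $t$. It is a martingale whose increments $\xi_t$ are bounded by one and have conditional variance at most $\sigma^2$.

Suppose $\mathcal B$ fails, and let $s$ be the last $\ell$-round up to $T$. No $h$-round precedes $s$, so $n_T+1\ge L_s\ge U_T+W_s-I_T$. Hence
$$U_T\le n_T+1+I_T+\max_{0\le t\le T}(-W_t).$$
This also holds if there is no $\ell$-round. On $\mathcal B$ we use $U_T\le T$.

It remains to bound the expected maximum. It is zero if $\sigma=0$. Otherwise let $D_t=W_t+\max_{0\le s\le t}(-W_s)$, so that $D_t=(D_{t-1}+\xi_t)^+$. The function $Q_n$ is minimized at zero, so $Q_n(z^+)\le Q_n(z)$. Lemma 4.4(a) gives
$$\mathbb E[Q_n(D_t)\mid\mathcal F_{t-1}]\le Q_{n+1}(D_{t-1})+C/n.$$
Taking $n=T-t+1$ and summing,
$$\mathbb E\max_{0\le t\le T}(-W_t)=\mathbb ED_T\le\mathbb EQ_1(D_T)\le Q_{T+1}(0)+O(\log T).$$
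Finally, $\Lambda Q_{T+1}(0)=\beta\sqrt{T+1}$. ∎

### A.5 Proof of Theorem 4.7

By (5) and Lemma 4.5, we may assume $\lambda_->0$. It suffices to show that $\mathbb EL_T=O(\log^2T)$ and, when $\Lambda>0$, that $\Pr(\mathcal B)=o(1/T)$.

Any $\lceil1/c\rceil$ consecutive rounds contain a round that is not a skip. Exploration therefore ends by round $Kn\lceil1/c\rceil$, and the plan is fixed afterwards. Let $T$ be large. The event $\mathcal E_n^c$ contributes $o(1)$ to $\mathbb EL_T$ and has no regular rounds. On $\mathcal E_n$,
$$3n+\tfrac14\delta_0(T-t)\le u_t\le3n+\tfrac34|d_h|(T-t).$$
In particular, the slack is below $u_t$ when exploration ends.

Let $s\le T$ be the last round after exploration with $L_{s-1}\le u_s$. All later rounds are $h$-rounds, so
$$L_T\le3n+1+\max_{0\le j\le T}\sum_{j<t\le T}\big(X_t+\tfrac34|d_{i(t)}|\big)\mathbf 1\{t\text{ is an }h\text{-round}\}.$$
By (4), the maximum exceeds $x$ with probability at most $Te^{-\delta_0x}$. Thus $\mathbb EL_T=O(\log^2T)$.

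Now suppose that $\Lambda>0$ and $\mathcal B$ occurs. Let $s'$ be the first round after an $h$-round that ends with slack below $n$. Let $s$ be the last $h$-round before $s'$. Rounds $s+1,\dots,s'$ are $m$-rounds, and $L_s\ge3n-1+\delta_0(T-s)/4$. Therefore
$$-\sum_{s<t\le s'}(X_t+\delta_0/4)\,\mathbf 1\{t\text{ is an }m\text{-round}\}\ge n.$$
By (4) and a union bound over $(s,s')$, we get $\Pr(\mathcal B)\le T^2e^{-\delta_0n}=o(1/T)$. ∎

### A.6 Proof of Corollary 4.8

Interleave $\pi_0$, SRR and a tester. Each component keeps its own observations and its own slack, and $\pi_0$ and SRR count only their own rounds. The tester samples an arm by skipping $\lceil1/c\rceil-1$ rounds and then pulling it. Each component is feasible and the slacks add, so the combination is feasible.

The tester is a capped version of the classification step of SUAK. Let $N_i$ and $\hat d_i$ be its sample count and estimate for arm $i$. In round $t$, call arm $i$ *unresolved* if $N_i=0$ or $|\hat d_i|\le\sqrt{2\log t/N_i}$. When no tester sample is in progress, proceed as follows.

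1. If an unresolved arm has $N_i<\lceil\log^2(t+1)\rceil$, the tester samples it.
2. Otherwise, if some arm is unresolved, SRR plays one round.
3. Otherwise, $\pi_0$ plays one round.

Let $T_0$ and $T_1$ be the numbers of rounds given to $\pi_0$ and SRR. They depend only on the tester's observations, so they are independent of the observation streams of the other two components. Hence
$$R_T\le\mathbb E[T-T_0-T_1]+\mathbb ER_{T_0}(\pi_0)+\mathbb ER_{T_1}(\mathrm{SRR}).$$

By Hoeffding's inequality and a union bound over sample counts, the probability that some sampled arm has $|\hat d_i-d_i|>\sqrt{2\log t/N_i}$ in round $t$ is at most $2Kt^{-3}$. These probabilities are summable. In all other rounds, an arm with $d_i=0$ is unresolved, and an arm with $d_i\ne0$ is unresolved only if $N_i\le8\log t/d_i^2$.

On $\Theta_+$, the tester therefore uses $O(\log T)$ rounds in expectation, and $\mathbb ET_1=O(1)$. Outside $\Theta_+$, the tester uses $O(\log^2T)$ rounds, and $\mathbb ET_0=O(1)$. Both claims follow, since $T_0,T_1\le T$ and the regret of any policy over $s$ rounds is at most $s$. ∎

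### A.7 Proof of Lemma 4.9

Note that $g_i(\lambda_-)-wd_i=g_i(\lambda_-+w)\ge0$. For $i\in\mathcal M$ we also have $s_i\ge\sigma$, so the claim is immediate.

For $i\notin\mathcal M$, the affine function $g_i$ is nonnegative on $[\lambda_-,\lambda_+]$ and is not identically zero. Hence there is $\kappa>0$ such that, for all such $i$,
$$g_i(\lambda_-+w)\ge\kappa\min\{w,\Lambda-w\}.$$
Since $s_i^2\ge0$, it suffices to show that both $\kappa w(y)$ and $\kappa(\Lambda-w(y))$ are at least $\sigma|w'(y)|/(2\sqrt n)-C/n$.

Let $B$ bound both $|w'|$ and the Lipschitz constant of $w'$. For $s\ge0$,
$$0\le w(y+s)\le w(y)-|w'(y)|s+Bs^2/2.$$
Taking $s=|w'(y)|/B$ gives $w(y)\ge w'(y)^2/(2B)$. Completing the square then yields
$$\kappa w(y)-\frac{\sigma|w'(y)|}{2\sqrt n}\ge-\frac{B\sigma^2}{8\kappa n}.$$

Since $w'(0)<0$ and $w$ is nonincreasing, there is $\kappa'>0$ with $\Lambda-w(y)\ge\kappa'\min\{y,1\}$. Put $x_0=\sigma^2B/(2\kappa\kappa')$. If $x\ge x_0$ and $\sigma\sqrt n\ge x_0$, then
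$$\kappa(\Lambda-w(y))\ge\frac{\kappa\kappa'x_0}{\sigma\sqrt n}=\frac{\sigma B}{2\sqrt n}\ge\frac{\sigma|w'(y)|}{2\sqrt n}.$$
The finitely many smaller values of $n$ are covered by enlarging $C$. ∎
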